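# Robust Bias-Corrected Inference in the Regression Discontinuity Design with a Regularly Varying Bias of Unknown Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust bias-corrected confidence intervals for the sharp regression discontinuity design presume that the order of the smoothing bias is known, and their theory treats the bandwidths as nonrandom. We relax both restrictions. We assume that, on each side of the cutoff, the error from approximating the regression function by a polynomial of degree $p$ is regularly varying with an unknown order $\gamma\in(0,p+1]$. In the form we use, this condition covers all functions with $p+1$ derivatives, as well as fractional powers and logarithmic terms. We estimate $\gamma$, correct for a bias of that order, and select bandwidths using only outcomes outside the resulting window. The fully data-driven t-statistic is asymptotically standard normal. The interval shrinks at the rate that balances the unknown approximation error against the standard deviation, with no logarithmic loss. For a pure power this rate is $n^{-\gamma/(2\gamma+1)}$. We also prove three converses with Gaussian errors. No interval valid under our condition improves on the rate throughout the model. The balancing bandwidth cannot be estimated consistently. A normal limit at this rate is impossible if the remainder in our condition may be a small fixed fraction of the leading term.

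**Keywords:** regression discontinuity, bias correction, regular variation, adaptive inference, bandwidth selection.

**JEL:** C12, C14, C21.

## 1 Introduction

Treatment effects in the regression discontinuity (RD) design are usually estimated by fitting a local polynomial of degree $p$ on each side of the cutoff. At the bandwidth $h$ that minimizes mean squared error (MSE), the bias is comparable to the standard deviation, and conventional confidence intervals undercover. Calonico, Cattaneo, and Titiunik (2012, henceforth CCT) subtract a bias estimate computed with a pilot bandwidth $b$ and include its variability in the standard error. Their Theorem 1 shows that the resulting statistic is asymptotically standard normal whatever the limit of $h/b$.

That theorem has two limitations. First, it takes the bias to be of order $h^{p+1}$. If the regression function contains a term such as $x^{3/2}$, the usual correction removes the wrong quantity and coverage can tend to zero. Such terms are plausible at a cutoff, for example when part of a benefit is phased in from the threshold and the response to that part has constant elasticity. Second, the bandwidths are nonrandom. This matters most when the order of the bias is unknown, because even the rate of the bandwidth must then come from the data.

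In this paper we extend CCT's distributional result to an estimated order of bias and to a class of random bandwidths. In place of differentiability we assume that the polynomial approximation error is regularly varying at the cutoff, with an unknown order $\gamma\in(0,p+1]$ and an unknown slowly varying factor. Under this assumption and mild conditions on the score and the errors, we construct a data-driven interval with exact asymptotic coverage. Its length has the order obtained by balancing, on each side, the true approximation error against the standard deviation, up to the best rate $n^{-(p+1)/(2p+3)}$ associated with degree $p$.

The construction rests on the fact that the order of the bias is the same at all small scales, while its size need not be. We therefore estimate the order at a coarse scale, and the size inside the estimation window. The noise in the second estimate enters the standard error, as in CCT. To find the window we move toward the cutoff through a sequence of rings and stop at the first ring where a polynomial of degree $p$ fits. The outcomes inside that ring have not been examined, so the selection does not distort their distribution.

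We also show, with Gaussian errors, that the result is tight in three respects. The rate cannot be improved throughout the model. No selector is consistent for the balancing bandwidth, so the usual argument that replaces an estimated bandwidth by its limit is unavailable. Finally, the remainder in our assumption must be negligible if a normal limit is to hold at this rate.

Our work belongs to the literature on robust bias correction. Calonico, Cattaneo, and Titiunik (2014) cover fuzzy and kink designs. Calonico, Cattaneo, and Farrell (2018, 2020, 2022) derive coverage error expansions. They allow limited smoothness, but the bandwidth must then undersmooth relative to it. Cavaliere, Gonçalves, Nielsen, and Zanelli (2026) shorten the intervals by up to 17% when the $(p+1)$-th derivative is Hölder continuous. Armstrong and Kolesár (2018a, 2020) and Imbens and Wager (2019) instead bound the bias over a smoothness class specified by the researcher. Random bandwidths are handled by Neumann (1995) through consistency of the selector, and by Armstrong and Kolesár (2018b) through larger critical values.

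Our work also belongs to the literature on adaptive inference. Over Hölder balls, intervals cannot adapt (Low, 1997), and pointwise estimators pay a logarithmic price (Lepski, 1990). Self-similarity conditions, of which ours is one, restore adaptation; see Picard and Tribouley (2000), Giné and Nickl (2010), Bull (2012) and Armstrong (2021). Those procedures either lose a diverging factor or allow conservatively for the bias. Closest in aim is Schennach (2020), who estimates a power-law bound on the bias and widens the interval accordingly. We know of no earlier interval with exact asymptotic coverage and no loss in rate under regular variation alone.

Several of our ingredients are borrowed. Woodroofe (1970) and Kotlyarova, Schafgans, and Zinde-Walsh (2016) estimate the exponent of a power-law bias from large bandwidths. Estimating the order at a coarse level and the size at the working level is the approach of Gomes and Martins (2002) to the tail index. Our stopping rule is a relative of the sequential rules of Lepski (1990) and Drees and Kaufmann (1998). The converses combine two-point comparisons, as in Low (1997), with standard category and diagonal arguments.

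Section 2 defines the estimator and previews the results for $p=1$. Section 3 contains the distributional approximation, and Section 4 makes it feasible. Section 5 gives the converses and Section 6 concludes. All proofs are in the Appendix.

## 2 Setup, Motivation and Overview

### 2.1 Model and Estimator

We observe a random sample $(Y_i,X_i)$, $i=1,\dots,n$, in which unit $i$ is treated when $X_i\ge0$. Let $\mu(x)=\mathbb E[Y_i|X_i=x]$, $\varepsilon_i=Y_i-\mu(X_i)$ and $\sigma^2(x)=\mathbb V[Y_i|X_i=x]$. The parameter of interest is $\tau=\mu(0+)-\mu(0-)$. It is the average treatment effect at the cutoff under the continuity conditions of Hahn, Todd, and van der Klaauw (2001).

We state definitions for the right side and write $\mu(0)$ for $\mu(0+)$. The left side is handled by replacing $X_i$ with $-X_i$. Each side has its own order of bias and its own bandwidths, and we add subscripts $\pm$ only when needed.

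Fix integers $p\ge0$ and $q\ge p+1$. Let $r_p(u)=(1,u,\dots,u^p)'$, and let $\Pi$ be the space of polynomials of degree at most $p$ that vanish at zero. For $\gamma>0$, let $g_\gamma$ be the continuous function on $[0,\infty)$ with

$$g_\gamma^{(p+1)}(u)=u^{\gamma-p-1}\quad(u>0),\qquad g_\gamma(0)=0,\qquad g_\gamma^{(k)}(1)=0\quad(1\le k\le p).$$

Up to a nonzero factor and an element of $\Pi$, $g_\gamma(u)$ equals $u^\gamma\log u$ if $\gamma\in\{1,\dots,p\}$, and $u^\gamma$ otherwise. Our normalization makes it continuous in $\gamma$. Differentiating $p+1$ times shows that

$$g_\gamma(\lambda\,\cdot)-\lambda^\gamma g_\gamma\in\Pi\qquad\text{for every }\lambda>0.\tag{1}$$

Given bandwidths $h,b$ and an order $\hat\gamma\in(0,p+1]$, we run two weighted regressions on the units with $X_i\ge0$.

- The main regression fits $Y_i$ on $r_p(X_i/h)$ with weights $K(X_i/h)$. Its intercept is $\hat\mu_p(h)=\sum_iw_iY_i$.
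- The pilot regression fits $Y_i$ on $(1,u,\dots,u^p,g_{\hat\gamma}(u),u^{p+2},\dots,u^q)$ at $u=X_i/b$, with weights $K(X_i/b)$. Its coefficient on $g_{\hat\gamma}$ is $\hat a(b)=\sum_iv_iY_i$.

With $\mathcal B(h,\gamma)=\sum_iw_ig_\gamma(X_i/h)$, the bias-corrected estimator is

$$\hat\tau^{bc}=\hat\mu^{bc}_+-\hat\mu^{bc}_-,\qquad \hat\mu^{bc}=\hat\mu_p(h)-(h/b)^{\hat\gamma}\,\mathcal B(h,\hat\gamma)\,\hat a(b)=\sum_i\ell_iY_i .$$

It may be defined arbitrarily when a regression is singular. By (1), its weights satisfy

$$\sum_i\ell_i=1,\qquad\sum_i\ell_iP(X_i)=0\quad(P\in\Pi),\qquad\sum_i\ell_ig_{\hat\gamma}(X_i/t)=0\quad(t>0).\tag{2}$$

For $\hat\gamma=p+1$ this is exactly CCT's estimator. For $h=b$ and $q=p+1$ it is the intercept of a local polynomial regression with one additional regressor, $g_{\hat\gamma}$.

### 2.2 Local-Linear Inference with the Wrong Order of Bias

Take $p=1$ and $q=2$. The two results in this overview maintain Assumptions 1–2 below.

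**Result 1.** *Let $\mu(x)=x^\gamma\mathbf 1(x\ge0)$ with $\gamma\in(0,2)\setminus\{1\}$. If $h=b\asymp n^{-1/5}$, then the coverage of CCT's interval tends to zero.*

Here the remaining bias has exact order $h^\gamma$, which exceeds the standard deviation by a factor of order $n^{(2-\gamma)/5}$. Undersmoothing would require $h=o(n^{-1/(2\gamma+1)})$. That choice depends on $\gamma$ and gives up the optimal rate.

### 2.3 Our Approach in the Local-Linear Case

Recall that a positive function $A$ is *regularly varying* with index $\gamma$ if $A(\lambda x)/A(x)\to\lambda^\gamma$ as $x\downarrow0$ for each $\lambda>0$. Our procedure regresses $Y_i$ locally on $1$, $X_i$ and $g_{\hat\gamma}(X_i)$, with the order and bandwidth chosen as in Section 4.2.

**Result 2.** *Suppose that on each side $\mu$ is continuous and is either twice differentiable at zero, or equal to a linear function plus a term $A$ such that $|A|$ is regularly varying with index in $(0,2)\setminus\{1\}$. Then the data-driven t-statistic converges in distribution to $\mathcal N(0,1)$. If the rougher side has $A(x)\sim c\,x^\gamma|\log x|^k$ with $c\neq0$, the length of the interval has exact order*

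$$n^{-\gamma/(2\gamma+1)}(\log n)^{k/(2\gamma+1)}$$

*in probability. If both sides are twice differentiable, it has exact order $n^{-2/5}$.*

The same procedure is used in all these cases. Result 2 is a special case of Lemma 1 and Theorem 3.

## 3 Robust Bias-Corrected Inference with Unknown Order

### 3.1 Assumptions and Notation

Fix $\kappa_0>0$, $c_0\in(0,1]$ and a nondecreasing function $\delta:(0,\infty)\to[0,\infty)$ with $\delta(0+)=0$. The procedure uses none of them. We write $A_n\asymp_pB_n$ when $A_n/B_n$ and $B_n/A_n$ are both $O_p(1)$.

**Assumption 1.** On each side, for $x\in(0,\kappa_0]$:

(a) $X_i$ has a density with $c_0\le f(x)\le1/c_0$, and $\mathbb P[X_i=0]=0$.

(b) $c_0\le\sigma^2(x)\le1/c_0$, and $\mathbb E[\varepsilon_i^2\mathbf 1(|\varepsilon_i|>1/t)|X_i=x]\le\delta(t)$ for all $t>0$.

(c) $|\mu(x)-\mu(0)|\le\delta(x)$.

**Assumption 2.** $K$ is symmetric, bounded, nonnegative, zero outside $[-1,1]$, and positive and continuous on $(-1,1)$.

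Neither $f$ nor $\sigma^2$ needs to be continuous. Bounded conditional fourth moments are more than enough for the tail condition in 1(b). The next assumption replaces differentiability.

**Assumption 3.** On each side there are $\gamma\in[c_0,p+1]$ and a Borel function $a$ such that, with $\omega(h)=|a(h)|+h^{p+1}$, for all $h\in(0,\kappa_0]$:

(a) For some $P_h\in\Pi$,
$$\sup_{0\le u\le1}|\mu(hu)-\mu(0)-P_h(u)-a(h)g_\gamma(u)|\le\delta(h)\,\omega(h).$$

(b) $|\log\{\omega(\lambda h)/\omega(h)\}-\gamma\log\lambda|\le\delta(h)$ for all $\lambda\in[1/2,1]$, and $\omega(h)\le1/c_0$.

In Lemma 2 and Theorems 1–3 the distribution of the data may change with $n$, provided $\kappa_0$, $c_0$ and $\delta$ stay fixed. Those results therefore hold uniformly over the class of distributions that these three objects define.

The specific shape $g_\gamma$ is less restrictive than it looks. If the rescaled approximation error converges to any nontrivial shape, then Assumption 3 holds.

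**Lemma 1.** *Let $\mu$ be continuous on $[0,\kappa_0]$. In each of the following cases Assumption 3 holds for some $c_0$, some $\delta$ and a possibly smaller $\kappa_0$.*

*(i) $\mu$ is a polynomial of degree at most $p+1$ plus $o(x^{p+1})$. Then $\gamma=p+1$ and $\omega(h)\asymp h^{p+1}$.*

*(ii) For some $a_0(h)\ne0$ and $P_h\in\Pi$, the function $\{\mu(h\,\cdot)-\mu(0)-P_h\}/a_0(h)$ converges uniformly on $[0,1]$, as $h\downarrow0$, to a function outside $\Pi$. Then $\omega(h)\asymp|a_0(h)|+h^{p+1}$.*

*Case (ii) applies, with $a_0=A$, if $\mu$ is a polynomial of degree at most $p$ plus a term $A$ such that $|A|$ is regularly varying with a positive index outside $\{1,\dots,p\}$. It also applies if $\mu^{(p+1)}$ is continuous on $(0,\kappa_0]$ and $|\mu^{(p+1)}|$ is regularly varying with index greater than $-p-1$.*

The last condition covers terms such as $x\log x$.

### 3.2 Distributional Approximation

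We begin with the uncorrected estimator, which provides the benchmark.

**Lemma 2.** *Suppose Assumptions 1–3 hold, and let $h$ be nonrandom with $h\to0$ and $nh\to\infty$.*

*(B) $\mathbb E[\hat\mu_p(h)|X_1,\dots,X_n]=\mu(0)+a(h)\mathcal B(h,\gamma)+o_p(\omega(h))$, where $|\mathcal B(h,\gamma)|\asymp_p1$.*

*(V) $\mathbb V[\hat\mu_p(h)|X_1,\dots,X_n]\asymp_p1/(nh)$.*

Define the *balancing bandwidth* and the associated rate by

$$h_n^*=\inf\{h\in(0,\kappa_0]:nh\,\omega(h)^2\ge1\},\qquad\rho_n=\max\{(nh^*_{n,+})^{-1/2},(nh^*_{n,-})^{-1/2}\}.$$

By Lemma 2, $h_n^*$ has the order of the MSE-optimal bandwidth for its side whenever $h^{p+1}=O(|a(h)|)$. This always holds when $\gamma<p+1$. The term $h^{p+1}$ in $\omega$ keeps $\rho_n$ at least $n^{-(p+1)/(2p+3)}$ when the leading bias happens to vanish.

We now allow the tuning parameters $\hat\theta=(h_\pm,b_\pm,\hat\gamma_\pm)$ to be Borel functions of the sample. Their *window* is

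$$\mathcal W=\{i:-\max(h_-,b_-)\le X_i\le\max(h_+,b_+)\}.$$

We call $\hat\theta$ **external** if, for every sample, changing the outcomes $\{Y_i:i\in\mathcal W\}$ leaves $\hat\theta$ unchanged. Nonrandom choices are external, and so are choices based on the scores alone. The definition also lets the window depend on the outcomes outside it.

On each side let

$$\mathsf B=\sum_i\ell_i\mu(X_i)-\mu(0),\qquad\mathsf V=\sum_i\ell_i^2\sigma^2(X_i),$$

and put $\mathsf V^{bc}=\mathsf V_++\mathsf V_-$.

**Theorem 1.** *Suppose Assumptions 1–2 hold and $\hat\theta$ is external. On each side, let $n\min\{h,b\}\to_p\infty$, and let $\max\{h,b\}\le\kappa_0$ and $c_0/2\le\hat\gamma\le p+1$ with probability approaching one.*

*(B) (i) If Assumption 3 holds, $\hat\gamma-\gamma\to_p0$, $h\to_p0$ and $h\asymp_pb$, then $\mathsf B=o_p(\omega(h))$.*

*(ii) If $\hat\gamma=p+1$ and the first $q+1$ derivatives of $\mu$ are bounded by $1/c_0$ on $[0,\kappa_0]$, then $\mathsf B=O_p(h^{p+2}+h^{p+1}b^{q-p})$.*

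*(V) On each side,*
$$\mathsf V\asymp_p\frac{h^{2\hat\gamma}}{n\min\{h,b\}^{2\hat\gamma+1}}.$$

*(D) Suppose each side satisfies either the conditions in (i) and $nh\,\omega(h)^2=O_p(1)$, or the conditions in (ii) and $n\min\{h,b\}^{2p+3}\max\{h^2,b^{2(q-p)}\}\to_p0$. Then*

$$\frac{\hat\tau^{bc}-\tau}{\sqrt{\mathsf V^{bc}}}\to_d\mathcal N(0,1).$$

*If both sides are of the first kind, then replacing $\hat\gamma_\pm$ by $\gamma_\pm$ changes $\hat\tau^{bc}$ by $o_p(\sqrt{\mathsf V^{bc}})$ and changes $\mathsf V^{bc}$ by a factor $1+o_p(1)$.*

**Remark 1.** Case (ii) with nonrandom bandwidths gives CCT's Theorem 1(D), with the same rate condition and weaker conditions on $f$, $\sigma^2$ and the moments. Case (i) is the main addition. It allows bandwidths of the order of $h_n^*$ for every $\gamma$, and it needs no rate of convergence for $\hat\gamma$ or for the remainder in Assumption 3.

**Remark 2.** Estimating the order has no first-order cost. In particular, if $\mu$ is smooth, $\hat\gamma\to_pp+1$ and $h\asymp b\asymp n^{-1/(2p+3)}$, our interval is asymptotically equivalent to CCT's at the same bandwidths.

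**Remark 3.** Case (i) depends on CCT's idea of letting $h/b$ stay away from zero. The bias estimate is then extrapolated over a bounded range of scales. Over such a range, neither the error in $\hat\gamma$ nor the slowly varying factor in $a$ has a first-order effect.

## 4 Implementation Issues

### 4.1 Standard Errors

We use the Eicker–White form

$$\hat{\mathsf V}^{bc}=\sum_i(\ell_{+,i}^2+\ell_{-,i}^2)\,\{Y_i-\tilde\mu(X_i)\}^2 .$$

Our default for $\tilde\mu$ is the constant $\hat\mu_p(h)$ on each side.

**Theorem 2.** *Under the conditions in the first two sentences of Theorem 1, if $\max_{i\in\mathcal W}|\tilde\mu(X_i)-\mu(X_i)|\to_p0$, then $\hat{\mathsf V}^{bc}/\mathsf V^{bc}\to_p1$. The default $\tilde\mu$ satisfies this requirement when $\max\{h,b\}\to_p0$ on both sides.*

### 4.2 Choice of Order and Bandwidths

Fix a constant $\zeta\ge1$. Let $m=\lceil\sqrt{\log n}\,\rceil$ and $t_j=2^{-j}(\zeta/n)^{1/(2p+3)}$ for $j\in\mathbb Z$. The following steps are carried out on each side.

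**Step 0: Ring regressions.** Regress $Y_i$ on $r_{p+1}(X_i/t)$ by ordinary least squares, using the units with $t/2<X_i\le t$. Let $D(t)=\sum_id_i(t)Y_i$ be the last coefficient and $\mathrm{se}(t)$ its classical homoskedastic standard error.

**Step 1: Order.** With $M(t)=|D(t)|+t^{p+1}$, let $\hat\gamma$ be the point of $[1/m,p+1]$ nearest to

$$\frac1m\log_2\frac{M(t_{-m})}{M(t_0)}.$$

**Step 2: Stopping ring.** Let $\hat\jmath=\min\{j\ge0:|D(t_j)|\le\zeta\,\mathrm{se}(t_j)\}$ and $\hat t=t_{\hat\jmath}$.

**Step 3: Bandwidths.** Let $G(t,\gamma)=\sum_id_i(t)g_\gamma(X_i/t)$ and $\hat\omega=|D(\hat t)/G(\hat t,\hat\gamma)|+\hat t^{\,p+1}$. Set

$$h=b=\hat h=\hat t\,\min\left\{\tfrac12,\ (n\hat t\,\hat\omega^2)^{-1/(2\hat\gamma+1)}\right\}.$$

If a ring has fewer than $p+3$ distinct scores, set $D=\mathrm{se}=0$ and $G=1$ there. Step 2 then always terminates.

Using these choices and the default standard error, let

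$$\hat T=\frac{\hat\tau^{bc}-\tau}{\sqrt{\hat{\mathsf V}^{bc}}},\qquad\hat I=\left[\hat\tau^{bc}\pm\Phi^{-1}(1-\alpha/2)\sqrt{\hat{\mathsf V}^{bc}}\right],$$

where $\Phi$ is the standard normal distribution function.

**Theorem 3.** *Suppose Assumptions 1–3 hold, and fix $\zeta\ge1$ and $\alpha\in(0,1)$.*

*(S) The selected tuning parameters are external. On each side, $\hat\gamma-\gamma\to_p0$ and $\hat h\asymp_ph_n^*$.*

*(D) $\hat T\to_d\mathcal N(0,1)$, so that $\mathbb P[\tau\in\hat I]\to1-\alpha$.*

*(L) The length of the interval satisfies $|\hat I|\asymp_p\rho_n$.*

*In addition, for every $\eta>0$,*
$$\lim_{\zeta\to\infty}\limsup_{n\to\infty}\mathbb P\big[|\hat h/h_n^*-1|>\eta\big]=0.\tag{3}$$

**Remark 4.** The threshold in Step 2 does not grow with $n$, although the number of rings examined can be of order $\log n$. Outside $h_n^*$ the signal grows geometrically from ring to ring, so the probabilities of stopping early are summable. This is why (L) has no logarithmic loss.

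**Remark 5.** With $q+1$ derivatives, CCT's rate condition forces $n\min\{h,b\}^{2q+3}\to0$. Their intervals are therefore of larger order than $n^{-(q+1)/(2q+3)}$. Theorem 3, applied with degree $q$ in place of $p$, attains that rate under the same smoothness. The later work on robust bias correction attains it under a Hölder condition on the last derivative, so our gain in rate over that work concerns rough functions.

**Remark 6.** There is no conflict with Low (1997). For a fixed $\delta$, Assumption 3(b) excludes functions whose order of bias changes at an arbitrarily fine scale. Coverage is uniform for each fixed $(\kappa_0,c_0,\delta)$, and we claim only pointwise coverage over the union of these classes.

## 5 Limits to Further Improvement

In this section the errors are $\mathcal N(0,1)$ and independent of $X_i$, the distribution of $X_i$ is fixed and satisfies Assumption 1(a), and $\mu=0$ outside $[0,\kappa_0]$.

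Fix a continuous function $\mu_0$ on $[0,\kappa_0]$ satisfying Assumption 3, and let $\gamma$, $\omega$ and $\rho_n$ refer to it. For $\epsilon\ge0$ define

$$\mathcal D_\epsilon=\Big\{\Delta\in C[0,\kappa_0]:\ \limsup_{x\downarrow0}\frac{|\Delta(x)-\Delta(0)|}{\omega(x)}\le\epsilon\Big\},$$

and let $\mathbb P_\Delta$ be the law of the sample when $\mu=\mu_0+\Delta$. Each $\mu_0+\Delta$ with $\Delta\in\mathcal D_0$ satisfies Assumption 3 with the same $\gamma$ and $a$. Theorem 3 therefore applies to all these functions with the same $\rho_n$.

**Theorem 4.**

*(L) Let $\alpha<1/2$, and let $I_n$ be closed intervals with $\liminf_n\mathbb P_\Delta[\tau\in I_n]\ge1-\alpha$ for each $\Delta\in\mathcal D_0$. Then, for some $\Delta\in\mathcal D_0$ and $c>0$,*
$$\liminf_n\mathbb P_\Delta[\,|I_n|\ge c\rho_n]\ge1/2-\alpha.$$

*(S) Fix a noninteger $\gamma\in(0,p+1)$. No statistic $\tilde h_n$ satisfies $\tilde h_n/h_n^*(\mu)\to_p1$ for every continuous $\mu$ on $[0,\kappa_0]$ that is regularly varying with index $\gamma$.*

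*(D) Fix $\epsilon>0$. There are no statistics $\tilde\tau_n$ and $\tilde s_n>0$ such that, under $\mathbb P_\Delta$ for every $\Delta\in\mathcal D_\epsilon$,*
$$(\tilde\tau_n-\tau)/\tilde s_n\to_d\mathcal N(0,1)\qquad\text{and}\qquad\tilde s_n=O_p(\rho_n).$$

The three parts correspond to those of Theorem 3. Part (L) shows that the rate is optimal, even against intervals that know $\gamma$ and $a$ and need only pointwise coverage. Part (S) shows that (3) cannot be strengthened to consistency by any selector. Part (D) shows that the factor $\delta(h)$ in Assumption 3(a) cannot be replaced by a positive constant, however small.

## 6 Final Remarks

Robust bias correction does not require knowledge of the order of the bias. Under regular variation, an estimated order and an externally selected bandwidth give a standard normal statistic at the optimal rate, although the balancing bandwidth cannot be estimated consistently.

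Our results are first-order. We obtain no coverage error expansion and do not optimize the constant in the length. The estimator in Step 1 was chosen for its generality: it may converge slowly, and in finite samples it depends on the units of measurement. Theorem 1 accepts any consistent external replacement. We have not studied finite-sample performance.

## Appendix: Proofs

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p,q,K,\kappa_0,c_0$ and $\delta$, and statements hold for $n$ large. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$.

### A.1 Preliminary Facts

*The shapes.* Suppose $\varphi$ has $p+1$ continuous derivatives on $(0,1]$ and $\varphi^{(k)}(1)=0$ for $1\le k\le p$. Taylor's formula for $\varphi'$ at $1$ and Fubini's theorem give

$$\int_0^1|\varphi'(u)|\,du\le\int_0^1s^p|\varphi^{(p+1)}(s)|\,ds.\tag{A.1}$$

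Hence $g_\gamma$ is well defined, and

$$\|g_\gamma\|_\infty\le1/\gamma,\qquad\|g_\gamma-g_{\gamma'}\|_\infty\le|1/\gamma-1/\gamma'|.\tag{A.2}$$

*The function $\omega$.* Any $\lambda\in(0,1]$ is a product of at most $\log_2(2/\lambda)$ factors in $[1/2,1]$. Assumption 3(b) therefore gives

$$|\log\{\omega(\lambda h)/\omega(h)\}-\gamma\log\lambda|\le\delta(h)\log_2(2/\lambda).\tag{A.3}$$

Choose $h_0\le\kappa_0$ with $\delta(h_0)\le(c_0/2)\log2$, and put $S_n(h)=\sqrt{nh}\,\omega(h)$. For $h\le h_0$ and $\lambda\in(0,1]$,

$$\tfrac12\lambda^{p+2}\le\frac{\omega(\lambda h)}{\omega(h)}\le2\lambda^{c_0/2},\qquad\tfrac12\lambda^{p+3}\le\frac{S_n(\lambda h)}{S_n(h)}\le2\lambda^{1/2}.\tag{A.4}$$

Since $h^{p+1}\le\omega(h)\le1/c_0$, we have $0<h_n^*\le n^{-1/(2p+3)}$. Moreover, $S_n<1$ below $h_n^*$, while $S_n\ge1$ at $h_n^*$ or at points arbitrarily close above it. So (A.3) gives $S_n(h_n^*)\to1$. By (A.4), $\omega(h_n^*)\to0$, and hence $nh_n^*\to\infty$.

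*Counting zeros.* We use the following classical fact.

**(Z)** Let $e$ be bounded and continuous on a bounded interval $J$. Suppose $e$ is orthogonal to all polynomials of degree at most $k$ under a finite positive measure on $J$ with at least $k+1$ support points. Then $e$ has at least $k+1$ zeros in $J$.

Otherwise, some polynomial $P$ of degree at most $k$ has the same sign changes as $e$. Then $eP>0$ except at $k$ or fewer points, which contradicts orthogonality.

### A.2 Proof of Lemma 1

In case (i), take $a(h)=(p+1)!\,\beta h^{p+1}$, where $\beta$ is the coefficient of $x^{p+1}$.

For case (ii), work in the Banach space of continuous functions on $[0,1]$ that vanish at zero, modulo $\Pi$. Let $m_h$ be the class of $\mu(h\,\cdot)-\mu(0)$, so that $m_h/a_0(h)\to g\ne0$. Choose a bounded linear functional $\Lambda$ with $\Lambda g=1$, and put $a(h)=\Lambda m_h$. Then $a$ is continuous, $a\sim a_0$, and $m_h/a(h)\to g$.

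The dilations $U_\lambda\varphi=\varphi(\lambda\,\cdot)$, $\lambda\in(0,1]$, are contractions, and $m_{\lambda h}=U_\lambda m_h$. Thus

$$a(\lambda h)/a(h)\to\chi(\lambda):=\Lambda U_\lambda g\quad\text{uniformly in }\lambda,\qquad U_\lambda g=\chi(\lambda)g .$$

The function $\chi$ is continuous and multiplicative, with $\chi(1)=1$ and $\chi(0+)=0$. So $\chi(\lambda)=\lambda^{\gamma'}$ for some $\gamma'>0$.

It follows that the distributional derivative $g^{(p+1)}$ on $(0,1)$ is homogeneous of degree $\gamma'-p-1$. By Euler's equation it is a multiple of $u^{\gamma'-p-1}$. Hence $g$ is a nonzero multiple of $g_{\gamma'}$ modulo $\Pi$, and we absorb that multiple into $a$. There are three possibilities.

- If $\gamma'<p+1$, then $h^{p+1}=o(|a(h)|)$, and Assumption 3 holds with $\gamma=\gamma'$.
- If $\gamma'=p+1$, both terms of $\omega$ have the same index, and again it holds with $\gamma=\gamma'$.
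- If $\gamma'>p+1$, then $a(h)=o(h^{p+1})$, and it holds with $\gamma=p+1$ and $a$ replaced by zero.

For the two examples we use the uniform convergence theorem (Bingham, Goldie, and Teugels, 1987, Theorem 1.5.2). It states that if $A$ is measurable and regularly varying at zero with index $\gamma'>0$, then $A(hu)/A(h)\to u^{\gamma'}$ uniformly on $(0,1]$. This settles the first example, since $A$ has constant sign near zero.

In the second, write the index as $\gamma'-p-1$ and take $a_0(h)=h^{p+1}\mu^{(p+1)}(h)$. Let $P_h$ match the first $p$ derivatives of $\mu(h\,\cdot)$ at $1$. By (A.1), the distance of the rescaled function from $g_{\gamma'}$ is at most

$$\int_0^1s^p\left|\frac{\mu^{(p+1)}(hs)}{\mu^{(p+1)}(h)}-s^{\gamma'-p-1}\right|ds .$$

The same theorem, applied to $x^{p+1-\gamma'/2}|\mu^{(p+1)}(x)|$, shows that the integrand is $o(1)\,s^{\gamma'/2-1}$ uniformly in $s$. ∎

### A.3 The Weights

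**Lemma A.** *Suppose Assumptions 1–2 hold and $L_n\to\infty$. There is an event $E_n$, determined by the scores and with $\mathbb P[E_n]\to1$, on which the following hold for all $h,b,t\in[L_n/n,\kappa_0]$ and all $\hat\gamma\in[c_0/2,p+1]$.*

*(i) The numbers of scores in $[0,t]$ and in $(t/2,t]$ lie between $cnt$ and $Cnt$.*

*(ii) The Gram matrices of the main, pilot and ring regressions, divided by $nh$, $nb$ and $nt$, have eigenvalues in $[c,C]$. Consequently $|w_i|\le C/(nh)$, $|v_i|\le C/(nb)$, $|d_i(t)|\le C/(nt)$ and $c\le nt\|d(t)\|^2\le C$.*

*(iii) $c\le|\mathcal B(h,\hat\gamma)|\le C$.*

*(iv) The bias-corrected weights satisfy*
$$\|\ell\|^2\asymp\frac{1+(h/b)^{2\hat\gamma+1}}{nh},\qquad\frac{\max_i\ell_i^2}{\|\ell\|^2}\le\frac C{n\min\{h,b\}},\qquad\sum_i|\ell_i|\le C\{1+(h/b)^{\hat\gamma}\}.$$

*Proof.* Let $F(x)=\mathbb P[0\le X_i\le x]$, let $F_n$ be its empirical version, and put $x_n=\sqrt{L_n}/n$. The process $F_n(x)/F(x)$ is a reverse martingale with mean one and variance at most $1/(nF(x))$. By Doob's inequality, $\sup_{x_n\le x\le\kappa_0}|F_n(x)/F(x)-1|\to_p0$. For $x<x_n$ we have $|F_n(x)-F(x)|\le F_n(x_n)+F(x_n)=O_p(x_n)$. Therefore

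$$\sup_{L_n/n\le t\le\kappa_0}\ \sup_{0\le u\le1}\ |F_n(tu)-F(tu)|/t\to_p0.\tag{A.5}$$

Let $\nu_t$ put mass $1/(nt)$ at each $X_i/t\in[0,1]$. Let $\mathcal M$ be the weakly compact set of measures on $[0,1]$ with density between $c_0$ and $1/c_0$. By (A.5), the Kolmogorov distance from $\nu_t$ to $\mathcal M$ is $o_p(1)$ uniformly in $t$.

The normalized counts, the normalized Gram matrices and $\mathcal B$ are functions of such a measure and of $\hat\gamma$. Consider them first at a point $(\nu,\hat\gamma)$ with $\nu\in\mathcal M$. The matrices are positive definite because the regressors are linearly independent on every interval.

Also $\mathcal B=Q(0)$, where $Q$ is the projection of $g_{\hat\gamma}$ onto polynomials of degree at most $p$ in $L^2(K\,d\nu)$. By (Z), $g_{\hat\gamma}-Q$ has $p+1$ zeros in $(0,1)$. If $Q(0)=0$, it has another at zero. Rolle's theorem would then give a zero of $u^{\hat\gamma-p-1}$ in $(0,1)$, which is impossible. So $\mathcal B\ne0$.

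By (A.2) and Assumption 2, all these functions are continuous, under weak convergence, at each point of the compact set $\mathcal M\times[c_0/2,p+1]$. Hence (i)–(iii) hold for all measures within some fixed Kolmogorov distance of $\mathcal M$. This defines $E_n$.

For (iv), parts (i)–(ii), the identities $\sum_iw_i=\sum_iv_ig_{\hat\gamma}(X_i/b)=1$ and the Cauchy–Schwarz inequality give $\|w\|^2\asymp1/(nh)$ and $\|v\|^2\asymp1/(nb)$. Write $\ell=w-\beta v$, where $|\beta|\asymp(h/b)^{\hat\gamma}$ by (iii). Then

$$\|\beta v\|/\|w\|\asymp(h/b)^{\hat\gamma+1/2}.$$

For a large constant $R$ and $h/b\notin[1/R,R]$, one of these two norms is at least twice the other, so $\|\ell\|\asymp\|w\|+\|\beta v\|$. For $h/b\in[1/R,R]$ the same holds, because $\ell$ has at most $Cnh$ nonzero entries and they sum to one. The three claims in (iv) follow. ∎

*Proof of Lemma 2.* Apply the weights $w_i$ to the expansion in Assumption 3(a). They sum to one, annihilate $\Pi$, and satisfy $\sum_i|w_i|\le C$ on $E_n$. Together with Lemma A(iii), this gives (B). Part (V) follows from $\|w\|^2\asymp1/(nh)$. ∎

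*Proof of Result 1.* With $h=b$, CCT's estimator is the local-quadratic estimator. By Lemma 2 with $p=2$, its conditional bias has exact order $h^\gamma$ and its conditional variance has exact order $1/(nh)$. Finally, $nh^{2\gamma+1}\to\infty$. ∎

### A.4 Proof of Theorem 1

Choose nonrandom $L_n\to\infty$ such that $\mathbb P[n\min\{h,b\}\ge L_n]\to1$ on both sides. Lemma A then applies at the random tuning parameters with probability approaching one. Part (V) follows from Lemma A(iv) and Assumption 1(b).

*Part (B)(i).* Let $H=\max\{h,b\}$. By Assumption 3(a) at scale $H$ and by (2),

$$|\mathsf B|\le\omega(H)\,\{\|g_\gamma-g_{\hat\gamma}\|_\infty+\delta(H)\}\sum_i|\ell_i| .$$

The term in braces is $o_p(1)$ by (A.2). The sum is $O_p(1)$ by Lemma A(iv). Finally, $\omega(H)=O_p(\omega(h))$ by (A.4).

*Part (B)(ii).* Since $g_{p+1}(u)-u^{p+1}/(p+1)!\in\Pi$, Taylor's theorem gives

$$\sum_iw_i\mu(X_i)=\mu(0)+h^{p+1}\mu^{(p+1)}(0)\mathcal B(h,p+1)+O_p(h^{p+2}),$$

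$$\sum_iv_i\mu(X_i)=b^{p+1}\mu^{(p+1)}(0)+O_p(b^{q+1}).$$

Subtract $(h/b)^{p+1}\mathcal B(h,p+1)$ times the second equation from the first.

*Conditioning on the window.* For a nonrandom set $I\subset\{1,\dots,n\}$, let $\theta_I$ and $\mathcal W_I$ be the tuning parameters and window computed after replacing $Y_i$ by zero for $i\in I$. Externality, applied to the original sample and to the modified one, shows that

$$\{\mathcal W=I\}=\{\mathcal W_I=I\},\qquad\hat\theta=\theta_I\ \text{ on this event}.$$

The event, and the value of $\hat\theta$ on it, thus depend only on the scores and $\{Y_i:i\notin I\}$.

Let $\mathcal G$ be generated by the scores, $\mathcal W$ and $\{Y_i\mathbf 1(i\notin\mathcal W)\}_i$. Summing over $I$ shows that $\hat\theta$ is $\mathcal G$-measurable. It also shows that, given $\mathcal G$, the errors $\{\varepsilon_i:i\in\mathcal W\}$ are independent and each has its original conditional law given $X_i$.

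*Part (D).* Put $\bar\ell=\ell_+-\ell_-$. These weights are $\mathcal G$-measurable and vanish outside $\mathcal W$, and

$$\hat\tau^{bc}-\tau=\mathsf B_+-\mathsf B_-+\sum_i\bar\ell_i\varepsilon_i .$$

By (B), (V) and the rate conditions, $\mathsf B^2/\mathsf V\to_p0$ on each side. Given $\mathcal G$, the last sum has mean zero and variance $\mathsf V^{bc}$. For each $\eta>0$, its Lindeberg ratio is at most

$$C\,\delta\!\left(\frac{C\max_i|\bar\ell_i|}{\eta\|\bar\ell\|}\right)\to_p0,$$

by Assumption 1(b) and Lemma A(iv). Apply the Lindeberg–Feller theorem conditionally, along subsequences on which $\max_i|\bar\ell_i|/\|\bar\ell\|\to0$ almost surely. Taking expectations gives the normal limit.

For the last claim, let $v^\circ$ and $\ell^\circ$ be the weights computed with $\gamma$ in place of $\hat\gamma$. By (A.2) and Lemma A(ii),

$$nb\max_i|v_i-v_i^\circ|+|\mathcal B(h,\hat\gamma)-\mathcal B(h,\gamma)|\le C|\hat\gamma-\gamma| .$$

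Also $(h/b)^{\hat\gamma}-(h/b)^\gamma\to_p0$. Hence $\|\ell-\ell^\circ\|=o_p(\|\ell\|)$, which gives the claim about the variance. Both estimators have negligible bias by (B)(i). Their noise terms differ by $o_p(\sqrt{\mathsf V^{bc}})$ by Chebyshev's inequality given $\mathcal G$. ∎

### A.5 Proof of Theorem 2

Let $\pi_i=\bar\ell_i^2/\|\bar\ell\|^2$, so that $\max_i\pi_i\to_p0$. Split $\sum_i\pi_i\{\varepsilon_i^2-\sigma^2(X_i)\}$ into two centered parts by truncating at $|\varepsilon_i|=1/t$. Given $\mathcal G$, the bounded part has variance at most $t^{-4}\max_i\pi_i$. The other part has mean absolute value at most $2\delta(t)$. Letting $n\to\infty$ and then $t\to0$ gives

$$\sum_i\bar\ell_i^2\varepsilon_i^2\big/\mathsf V^{bc}\to_p1.$$

By the triangle inequality,

$$\Big|\sqrt{\hat{\mathsf V}^{bc}}-\big(\textstyle\sum_i\bar\ell_i^2\varepsilon_i^2\big)^{1/2}\Big|\le\|\bar\ell\|\max_{i\in\mathcal W}|\tilde\mu(X_i)-\mu(X_i)|=o_p(\sqrt{\mathsf V^{bc}}).$$

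For the default choice, the maximum on each side is at most $C\delta(\max\{h,b\})+|\sum_iw_i\varepsilon_i|$. Given $\mathcal G$, the last sum has mean zero and variance at most $C/(nh)$. ∎

### A.6 Proof of Theorem 3

*Externality.* Steps 1–3 use only outcomes with $X_i>\hat t/2$, and $\hat h\le\hat t/2$. Changing the outcomes in the window therefore changes none of the steps.

*Ring statistics.* Take $L_n=\sqrt{nh_n^*}$, work on $E_n$, and condition on the scores. Let $L_n/n\le t\le t_{-m}$, and note that $t_{-m}\to0$. Write $\bar D(t)$ for the conditional mean of $D(t)$.

By (Z), the residual function from the ring regression of $g_{\gamma'}$ has $p+2$ zeros in $(1/2,1]$. By Rolle's theorem, $(p+1)!\,G(t,\gamma')=\xi^{\gamma'-p-1}$ for some $\xi\in(1/2,1)$. So $c\le G(t,\gamma')\le C$ for every $\gamma'\in(0,p+1]$. Assumption 3(a) now gives

$$|\bar D(t)-a(t)G(t,\gamma)|\le C\delta(t)\omega(t),\qquad c\,\omega(t)-Ct^{p+1}\le|\bar D(t)|\le C\omega(t).\tag{A.6}$$

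The residual sum of squares is at most the sum of $\{Y_i-\mu(0)\}^2$ over the ring. Therefore

$$\mathbb E[\{D(t)-\bar D(t)\}^2]+\mathbb E[\mathrm{se}(t)^2]\le C/(nt).\tag{A.7}$$

Along any nonrandom sequence of $t$ in this range, we also have

$$\mathbb P[\sqrt{nt}\,\mathrm{se}(t)\ge c]\to1.\tag{A.8}$$

To see this, let $N$ be the number of units in the ring. The truncation argument of Section A.5 gives $\sum\varepsilon_i^2/N\ge c_0-o_p(1)$. Projecting the errors on the regressors removes $O_p(1)$ from their sum of squares. The vector with entries $\mu(X_i)-\mu(0)$ has norm at most $\delta(t)\sqrt N$. Hence the residual variance is at least $c_0-o_p(1)$, and (A.8) follows from Lemma A(ii).

*The order.* For $t\in\{t_0,t_{-m}\}$ we have $(nt)^{-1/2}\le t^{p+1}$, so $D(t)-\bar D(t)=O_p(t^{p+1})$. By (A.6), $M(t)=O_p(\omega(t))$. Conversely,

$$\omega(t)\le C\{|\bar D(t)|+t^{p+1}\}=O_p(M(t)).$$

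Thus $\log M(t)=\log\omega(t)+O_p(1)$. By (A.3), $\hat\gamma-\gamma=O_p(1/m)+O(\delta(t_{-m}))\to_p0$.

*The rule does not stop early.* Let $j^*$ be the smallest $j\ge0$ with $t_j\le h_n^*$. Then $h_n^*/2<t_{j^*}\le h_n^*$. By (A.4), $S_n(t_j)\ge c\,2^{(j^*-j)/2}$ for $0\le j<j^*$. Also $\sqrt{nt_j}\,t_j^{p+1}\le\sqrt\zeta$ for $j\ge0$.

So, by (A.6), there is $k_0=k_0(\zeta)$ such that

$$\sqrt{nt_j}\,|\bar D(t_j)|\ge c\,2^{(j^*-j)/2}\qquad(0\le j\le j^*-k_0).$$

Stopping at such a $j$ requires $|D-\bar D|\ge|\bar D|/2$ or $\zeta\,\mathrm{se}\ge|\bar D|/2$. By (A.7) and Markov's inequality, this has probability at most $C\zeta^22^{-(j^*-j)}$. Summing over $j$,

$$\mathbb P[\hat\jmath\le j^*-k]\le C\zeta^22^{-k}+o(1)\qquad(k\ge k_0).$$

*The rule does not stop late.* Fix $k$, and consider $j=j^*,\dots,j^*+k$. By (A.4) and (A.6), $\sqrt{nt_j}\,|\bar D(t_j)|\le C$. The variable $\sqrt{nt_j}\{D(t_j)-\bar D(t_j)\}$ has conditional variance in $[c,C]$. After standardization it is conditionally asymptotically normal, by the Lindeberg argument of Section A.4.

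Together with (A.8), this shows that the inequality in Step 2 holds at $j$ with conditional probability at least $\pi-o_p(1)$, for a constant $\pi>0$ that does not depend on $k$. The rings are disjoint, so these events are conditionally independent. Hence

$$\limsup_n\mathbb P[\hat\jmath>j^*+k]\le(1-\pi)^{k+1}.$$

*Parts (S), (D) and (L).* The two bounds give $\hat\jmath-j^*=O_p(1)$, that is, $\hat t\asymp_ph_n^*$. For each fixed value of $j-j^*$, (A.4), (A.6) and (A.7) give $\sqrt{nt_j}\,D(t_j)=O_p(1)$. Therefore $n\hat t\,\hat\omega^2=O_p(1)$ and $\hat h\asymp_p\hat t\asymp_ph_n^*$. This proves (S).

It follows that $\hat h\to_p0$, $n\hat h\to_p\infty$ and $S_n(\hat h)=O_p(1)$. Parts (D) and (L) now follow from Theorems 1 and 2.

*Proof of (3).* Since $S_n(t_0)\ge\sqrt\zeta$, there is a largest $J\ge0$ such that $S_n(t_j)\ge\sqrt\zeta$ for all $0\le j\le J$. By (A.4),

$$J\le j^*+C,\qquad S_n(t_J)\le C\sqrt\zeta,\qquad S_n(t_j)\ge\tfrac12\,2^{(J-j)/2}\sqrt\zeta\quad(0\le j\le J).$$

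By (A.6)–(A.8) and Markov's inequality, $\mathbb P[\hat\jmath>J]\le C/\zeta+o(1)$. By (A.7),

$$\mathbb P\big[|D(t_j)-\bar D(t_j)|>\zeta^{-1/4}\omega(t_j)\text{ for some }0\le j\le J\big]\le C\zeta^{-1/2}+o(1).$$

Outside these two events, (A.2) and (A.6) give $|\hat\omega/\omega(\hat t)-1|\le C\zeta^{-1/4}+o_p(1)$. For large $\zeta$ we then have $n\hat t\,\hat\omega^2\ge\zeta/4$, apart from an event of vanishing probability. The minimum in Step 3 is therefore attained by its second argument.

For fixed $\zeta$, (A.3) and $\hat t\asymp_ph_n^*$ give $S_n(\hat t)^2=(\hat t/h_n^*)^{2\gamma+1}\{1+o_p(1)\}$. Outside the exceptional events, it follows that

$$\hat h/h_n^*=\{\omega(\hat t)/\hat\omega\}^{2/(2\gamma+1)}\{1+o_p(1)\}.$$

Let $n\to\infty$ and then $\zeta\to\infty$. ∎

### A.7 Proof of Theorem 4

*A perturbation.* Put $\tilde\omega(x)=\gamma\int_0^x\omega(t)\,dt/t$. This function is continuous and strictly increasing, with $\tilde\omega(0)=0$. By (A.3), (A.4) and dominated convergence, $\tilde\omega\sim\omega$ at zero.

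For $r>0$ and $\xi\in(0,1]$, let $y_n=\tilde\omega(\xi h_n^*)$ and

$$\psi_n(x)=r\min\{y_n/2,\ (y_n-\tilde\omega(x))_+\}.$$

The function $\psi_n$ is constant near zero and vanishes beyond $\xi h_n^*$. It satisfies

$$|\psi_n(x)-\psi_n(0)|\le r\tilde\omega(x),\qquad d_n:=\psi_n(0)/\rho_n\to d:=r\xi^\gamma/2 .$$

Adding $\psi_n$ to $\mu$ raises $\tau$ by $d_n\rho_n$. The Kullback–Leibler divergence between the two laws of the sample is $n\mathbb E[\psi_n(X_i)^2]/2\le\xi d_n^2/(2c_0)$. By Pinsker's inequality, for every $\Delta$,

$$\mathrm{TV}(\mathbb P_\Delta,\mathbb P_{\Delta+\psi_n})\le d_n\sqrt{\xi/(4c_0)}.\tag{A.9}$$

The same inequality shows that, for fixed $n$, the map $\Delta\mapsto\mathbb P_\Delta$ is continuous from the supremum norm to total variation.

*Part (L).* The set $\mathcal D_0$ is a Banach space under the norm

$$|\Delta(0)|+\sup_{x>0}|\Delta(x)-\Delta(0)|/\tilde\omega(x).$$

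Let $\eta=(1/2-\alpha)/3$ and

$$F_N=\{\Delta\in\mathcal D_0:\mathbb P_\Delta[\tau\in I_n]\ge1-\alpha-\eta\text{ for all }n\ge N\}.$$

These sets cover $\mathcal D_0$. They are closed, by continuity in total variation and because $I_n$ is a closed interval. By Baire's theorem, some $F_N$ contains a ball, with center $\Delta$ say.

Take $\xi=1$. Choose $r$ so small that, for large $n$, $\Delta+\psi_n$ lies in this ball and the bound (A.9) is at most $\eta$. Under $\mathbb P_\Delta$, the interval then contains both $\tau$ and $\tau+d_n\rho_n$ with probability at least $1-2\alpha-3\eta=1/2-\alpha$.

*Part (S).* Suppose $\tilde h_n$ is consistent. For the functions in question we may take $a(h)=c_\gamma\mu(h)$, where $c_\gamma=\gamma(\gamma-1)\cdots(\gamma-p)$. For each function constructed below, $h\mu(h)^2$ is strictly increasing. Let $h_n^\circ(\mu)$ solve $nh\,c_\gamma^2\mu(h)^2=1$. By (A.3) and (A.4), $h_n^\circ(\mu)\sim h_n^*(\mu)$.

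Put $\vartheta=e^{-1/(2\gamma+1)}$ and $\mu_1(x)=x^\gamma$. For $k\ge2$ define

$$\mu_k=\mu_{k-1}e^{\varphi_k},\qquad\varphi_k(x)=\min\{1,(1-k^{-1}\log(x/x_k))_+\},\qquad x_k=h^\circ_{n_k}(\mu_{k-1}),$$

with $n_k$ to be chosen. The function $\varphi_k$ equals one on $[0,x_k]$ and zero beyond $e^kx_k$. Each $\mu_k$ is thus a multiple of $x^\gamma$ near zero.

For fixed $k$, the Kullback–Leibler divergence between samples of size $n_k$ from $\mu_k$ and from $\mu_{k-1}$ is at most $Cn_ke^kx_k\,\mu_{k-1}(e^kx_k)^2$. This stays bounded as $n_k\to\infty$. For any two laws and any event,

$$P(A)\log\{1/Q(A)\}\le\mathrm{KL}(P\|Q)+\log2 .$$

By consistency at $\mu_{k-1}$, we can therefore choose $n_k$ so large that

$$\mathbb P_{\mu_k}[\tilde h_{n_k}\ge\vartheta x_k]\ge3/4.$$

For $k\ge3$ we also require $n_k>n_{k-1}$ and $e^kx_k<\min\{\vartheta^2x_{k-1},\,c_0/(4n_{k-1})\}$.

Let $\mu=\lim_k\mu_k$, with $\mu(0)=0$. The intervals $[x_k,e^kx_k]$ are disjoint, and the slope of $\varphi_k$ in $\log x$ on the $k$-th interval is $-1/k$. So $\mu$ is continuous and regularly varying with index $\gamma$.

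The function $\mu$ agrees with $\mu_k$ outside $[0,e^{k+1}x_{k+1}]$. A sample of size $n_k$ has a score in that interval with probability at most $1/4$. Hence

$$\mathbb P_\mu[\tilde h_{n_k}\ge\vartheta x_k]\ge1/2,\qquad\text{while}\qquad h^\circ_{n_k}(\mu)=h^\circ_{n_k}(\mu_k)=\vartheta^2x_k .$$

This contradicts consistency at $\mu$.

*Part (D).* Suppose such statistics exist, and write $T_n=(\tilde\tau_n-\tau)/\tilde s_n$, with $\tau$ evaluated at the true regression function. The set

$$\mathcal E=\{\Delta\in C[0,\kappa_0]:|\Delta(x)-\Delta(0)|\le\epsilon\tilde\omega(x)\text{ for all }x\}\subset\mathcal D_\epsilon$$

is complete under the supremum norm. The closed sets

$$\{\Delta\in\mathcal E:\mathbb P_\Delta[\tilde s_n\le N\rho_n]\ge3/4\text{ for all }n\ge N\},\qquad N\ge1,$$

cover $\mathcal E$. By Baire's theorem, one of them contains a nonempty relatively open set $U$. Fix that $N$.

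Let $\phi=\Phi'$ and take $r=\epsilon$. Choose $\xi$ so small that $d\le1/2$ and $\sqrt{\xi/(4c_0)}\le\phi(3)/(4N)$. Put $\eta=d\,\phi(3)/(16N)$.

The maps $\Delta\mapsto\mathbb E_\Delta[\Phi(T_n)]$ are continuous and converge pointwise to $1/2$. A second application of Baire's theorem gives a nonempty open set $U'\subset U$ and an integer $N'$ such that

$$|\mathbb E_\Delta[\Phi(T_n)]-1/2|\le\eta\qquad(\Delta\in U',\ n\ge N').\tag{A.10}$$

We can choose $\Delta\in U'$ and $t\in(0,1)$ such that $\Delta$ is constant on $[0,t]$ and $|\Delta-\Delta(0)|\le(1-t)\epsilon\tilde\omega$. To do so, start from any element of $U'$ and multiply its deviation from its value at zero by $(1-t)\min\{1,(x/t-1)_+\}$, with $t$ small.

For large $n$ we then have $\Delta+\psi_n\in\mathcal E$. On $[0,t]$ this follows from $r=\epsilon$, and beyond $t$ it follows from $\psi_n(0)\le t\epsilon\tilde\omega(t)$. Since $\psi_n\to0$ uniformly, $\Delta+\psi_n\in U'$ for large $n$.

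Under $\mathbb P_\Delta$, the event $\{|T_n|\le2,\ \tilde s_n\le N\rho_n\}$ eventually has probability at least $1/2$. On that event, $\Phi(T_n)-\Phi(T_n-d_n\rho_n/\tilde s_n)\ge d_n\phi(3)/N$, and elsewhere this difference is nonnegative. Using (A.9),

$$\mathbb E_\Delta[\Phi(T_n)]-\mathbb E_{\Delta+\psi_n}[\Phi(T_n)]\ge\frac{d_n\phi(3)}{2N}-\frac{d_n\phi(3)}{4N}\to4\eta .$$

By (A.10), the left side is at most $2\eta$. This is a contradiction. ∎

## References

Armstrong, T. B. (2021): "Adaptation Bounds for Confidence Bands under Self-Similarity," *Bernoulli*, 27(2), 1348–1370.

Armstrong, T. B., and M. Kolesár (2018a): "Optimal Inference in a Class of Regression Models," *Econometrica*, 86(2), 655–683.

Armstrong, T. B., and M. Kolesár (2018b): "A Simple Adjustment for Bandwidth Snooping," *Review of Economic Studies*, 85(2), 732–765.

Armstrong, T. B., and M. Kolesár (2020): "Simple and Honest Confidence Intervals in Nonparametric Regression," *Quantitative Economics*, 11(1), 1–39.

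Bingham, N. H., C. M. Goldie, and J. L. Teugels (1987): *Regular Variation*. Cambridge University Press.

Bull, A. D. (2012): "Honest Adaptive Confidence Bands and Self-Similar Functions," *Electronic Journal of Statistics*, 6, 1490–1516.

Calonico, S., M. D. Cattaneo, and M. H. Farrell (2018): "On the Effect of Bias Estimation on Coverage Accuracy in Nonparametric Inference," *Journal of the American Statistical Association*, 113(522), 767–779.

Calonico, S., M. D. Cattaneo, and M. H. Farrell (2020): "Optimal Bandwidth Choice for Robust Bias-Corrected Inference in Regression Discontinuity Designs," *Econometrics Journal*, 23(2), 192–210.

Calonico, S., M. D. Cattaneo, and M. H. Farrell (2022): "Coverage Error Optimal Confidence Intervals for Local Polynomial Regression," *Bernoulli*, 28(4), 2998–3022.

Calonico, S., M. D. Cattaneo, and R. Titiunik (2012): "Robust Nonparametric Bias-Corrected Inference in the Regression Discontinuity Design," working paper, University of Michigan.

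Calonico, S., M. D. Cattaneo, and R. Titiunik (2014): "Robust Nonparametric Confidence Intervals for Regression-Discontinuity Designs," *Econometrica*, 82(6), 2295–2326.

Cavaliere, G., S. Gonçalves, M. Ø. Nielsen, and E. Zanelli (2026): "Improved Inference for Nonparametric Regression and Regression-Discontinuity Designs," arXiv:2512.00566.

Drees, H., and E. Kaufmann (1998): "Selecting the Optimal Sample Fraction in Univariate Extreme Value Estimation," *Stochastic Processes and their Applications*, 75(2), 149–172.

Giné, E., and R. Nickl (2010): "Confidence Bands in Density Estimation," *Annals of Statistics*, 38(2), 1122–1170.

Gomes, M. I., and M. J. Martins (2002): "'Asymptotically Unbiased' Estimators of the Tail Index Based on External Estimation of the Second Order Parameter," *Extremes*, 5(1), 5–31.

Hahn, J., P. Todd, and W. van der Klaauw (2001): "Identification and Estimation of Treatment Effects with a Regression-Discontinuity Design," *Econometrica*, 69(1), 201–209.

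Imbens, G., and S. Wager (2019): "Optimized Regression Discontinuity Designs," *Review of Economics and Statistics*, 101(2), 264–278.

Kotlyarova, Y., M. M. A. Schafgans, and V. Zinde-Walsh (2016): "Smoothness: Bias and Efficiency of Nonparametric Kernel Estimators," *Advances in Econometrics*, 36, 561–589.

Lepski, O. V. (1990): "On a Problem of Adaptive Estimation in Gaussian White Noise," *Theory of Probability and Its Applications*, 35(3), 454–466.

Low, M. G. (1997): "On Nonparametric Confidence Intervals," *Annals of Statistics*, 25(6), 2547–2554.

Neumann, M. H. (1995): "Automatic Bandwidth Choice and Confidence Intervals in Nonparametric Regression," *Annals of Statistics*, 23(6), 1937–1959.

Picard, D., and K. Tribouley (2000): "Adaptive Confidence Interval for Pointwise Curve Estimation," *Annals of Statistics*, 28(1), 298–335.

Schennach, S. M. (2020): "A Bias Bound Approach to Non-parametric Inference," *Review of Economic Studies*, 87(5), 2439–2472.

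Woodroofe, M. (1970): "On Choosing a Delta-Sequence," *Annals of Mathematical Statistics*, 41(5), 1665–1671.
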